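# The Unlabeled Cost of Parsimonious Agnostic Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Active Cover algorithm saves labels, but it stores every example and draws many extra unlabeled ones to set its query probabilities. We determine how far these costs can be reduced. 1) A proper learner that matches the accuracy guarantee of $n$ passive examples needs memory for $\Omega(\theta\nu n)$ examples, where $\theta$ is the disagreement coefficient and $\nu$ is the best error in the class. This is tight. So a proper learner that forgets what it does not query cannot improve the leading term of Active Cover's label bound. 2) There are realizable problems on which one label suffices, yet a constant factor less memory forces any learner to use $\Omega(\theta\log|\mathcal H|/\log\theta)$ labels. 3) We find the unlabeled sample complexity of Active Cover's optimization problem up to constants. It totals $O(n)$ over a run, which answers the main open question of Huang et al. (2015).

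## 1 Introduction

How much of the data that it never labels must an active learner keep?

Active learning theory charges for labels and treats unlabeled examples as free. In a stream, however, an example that is not stored is gone. Consider the Active Cover algorithm (AC) of Huang, Agarwal, Hsu, Langford and Schapire (2015). Let $\nu$ be the best error in a finite class $\mathcal H$, let $L=\log|\mathcal H|$, and let $\theta$ be the disagreement coefficient. After $n$ examples, AC returns a member of $\mathcal H$ with regret $\tilde O(\sqrt{\nu L/n}+L/n)$, as passive learning would. It queries

$$O(\theta\nu n)+\theta\cdot\tilde O\big(\sqrt{n\nu L}+L\big)\tag{1}$$

labels, but it stores all $n$ examples. To set its query probabilities after $\tau$ examples, it also solves an optimization problem (OP), whose guarantee requires between $\tau^2$ and $\tau^4$ further unlabeled examples. Huang et al. single out reducing this to $O(\tau)$ as their leading open problem. They also propose a small-memory heuristic, Online Active Cover (OAC), and ask for a theory of such methods.

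The bound (1) has since been beaten. Hanneke (2025) removed $\theta$ from the leading term with an improper learner, matching the $\Omega(\nu n)$ lower bound of Kääriäinen (2006) and Beygelzimer et al. (2009). We show that $\theta$ returns for proper learners once memory is counted.

In Section 3, we construct problems whose solution is hidden in the unlabeled distribution. In Section 4, we show that the leading term of (1) is the worst-case space complexity of proper learning. We also show that limited memory can destroy the label savings of any learner, proper or not. In Section 5, we give matching lower and upper bounds for (OP). The lower bounds are proved in Section 6, and the remaining proofs are in the appendix.

| Resource | Earlier bound | This paper |
|---|---|---|
| Space of a proper learner, in examples | $\Omega(\nu n)$ | $\Theta(\theta\nu n)$ |
| Labels with space $c\theta L$, on problems where space $C\theta L$ allows one label | none that we know of | $\Theta(\theta L/\log\theta)$ |
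| Unlabeled examples for (OP) with slack $\kappa$ | $O(L/(\kappa P_{\min})^4)$ | $\Theta(L/(\kappa P_{\min}))$ |

*What was known about memory?* The closest lower bounds descend from Raz (2016) and Garg, Raz and Tal (2018). For parities whose labels have bias $\epsilon$, Garg et al. (2021) proved that $\Omega(L^2/\epsilon)$ bits are needed. Two recent preprints (arXiv:2612.49123, arXiv:2612.50783) reach the optimal $\Omega(L^2/\epsilon^2)$, and the second also treats larger label alphabets. Placing noisy parity on a region of mass $2\nu$ gives the $\Omega(\nu n)$ entry above, with $\theta=O(1)$.

Part (a) of our Lemma 1 is a bound of the same kind, and we claim no novelty for the dependence on $1/\epsilon^2$. What is new is the role of $\theta$ and of unlabeled data, the bound in the presence of label queries, and the solution of (OP). Our proof is short and does not use these results. In other related work, Brown et al. (2022) show that a whole sample must be stored when the stream is nearly minimal. Chen et al. (2022) separate proper from improper memory in continual learning, and Hopkins et al. (2021) give small-memory active learners with enriched queries.

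We borrow three ideas. The partition in Lemma 3 is the spread decomposition used for sunflowers (Alweiss et al., 2020; Kupavskii and Zakharov, 2024), applied in the spirit of presampling (Unruh, 2007). Constant labels with a perturbed marginal were used against proper learners by Hanneke, Larsen and Zhivotovskiy (2024). Our solver for (OP) uses the forward and reverse martingales of Aden-Ali et al. (2023).

## 2 Preliminaries

Let $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ be finite. Write $\mathrm{err}(h)=\Pr(h(X)\ne Y)$, let $h^*$ minimize it over $\mathcal H$, and let $\mathrm{reg}(h)=\mathrm{err}(h)-\mathrm{err}(h^*)$. The set $\mathrm{DIS}(V)$ consists of the points on which two members of $V$ differ. The disagreement coefficient is

$$\sup_{r>0}\ \frac1r\Pr\Big(X\in \mathrm{DIS}\big(\{h:\Pr(h\ne h^*)\le r\}\big)\Big).$$

A *learner* reads i.i.d. examples one at a time and may query the label of the current one. It has *space* $s$ if it carries at most $s$ bits from one example to the next. Everything else is free: it knows $\mathcal H$, the parameters and the current time, it has unlimited computation, and it may reread a random string. Its output is determined by its final state and that string. It is *proper* if the output lies in $\mathcal H$, as in the setting of Huang et al.

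*Space for $k$ examples* means $k\lceil\log(2|\mathcal X|)\rceil$ bits, which may be used in any way. We write $\log$ for the base-2 logarithm. Unless stated otherwise, $c$ and $C$ are sufficiently small and sufficiently large absolute constants.

## 3 Construction

Fix integers $L$ and $\sigma$, and put $m=2^L$ and $R=2^{L/40}$. Let $Z=[m]\times[\sigma]$, with uniform distribution $U$. We call the first coordinate of a point its *position*. A word $w\in[\sigma]^m$ has graph $A_w=\{(i,w_i):i\in[m]\}$. Let $h_w$ be $+1$ on $A_w$ and $-1$ elsewhere, and let $h_0\equiv-1$.

For $-1\le g\le\sigma$, we tilt $U$ toward or away from $A_w$:

$$\mu_w(z)=\rho_w(z)U(z),\qquad \rho_w(z)=1+g\big(\mathbf 1(z\in A_w)-1/\sigma\big).$$

If $\mathrm{agr}(w,w')$ is the fraction of positions where two words agree, then

$$\mu_w(A_{w'})=\frac{1+g\,(\mathrm{agr}(w,w')-1/\sigma)}{\sigma}.\tag{2}$$

Our classes consist of the $h_w$ for $w$ in a random code of size $2^L$. For the values of $g$ that we use, about $\sigma L/g^2$ draws from $\mu_w$ identify $w$. An algorithm that cannot store a constant fraction of that many draws learns almost nothing, even from a far longer stream.

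**Lemma 1 (Hiding).** *Let $L\ge C$. Let $16\le\sigma\le R$ and $1\le N\le R$ be integers with $Ng^2/\sigma\le\ln R$. There is a set $\mathcal W$ of $2^L$ words, with pairwise agreement at most $2/\sigma$, that has the following property. Draw $w$ uniformly from $\mathcal W$, and give at most $R$ draws from $\mu_w$ to a streaming algorithm with at most $NL/3$ bits of space.*

*(a) If it outputs a set $\Gamma\subseteq Z$ with $U(\Gamma)\le1/16$, then $\Pr(|\Gamma\cap A_w|\ge m/2)\le 1/R$.*

*(b) If $g\ge0$ and it outputs a set $J\subseteq Z$ of exactly $k\le N$ points, then $\Pr(J\subseteq A_w)\le((1+g)/\sigma)^k+1/R$.*

Part (a) says that the algorithm cannot describe $A_w$ even roughly. Part (b) says that it cannot find points of $A_w$ more often than by taking them from the stream. The second part is what lets us handle label queries.

## 4 Space and Label Complexity

### 4.1 Space complexity of proper learning

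**Theorem 1.** *Let $\theta\ge32$, $\nu\le1/\theta$ and $0<\epsilon\le\nu/8$, and let $L\ge C\log(1/\epsilon)$ be an integer. There are a class $\mathcal H$ of size $2^L$ and a family of distributions, each with $\mathrm{err}(h^*)\in[\nu/2,\nu]$ and disagreement coefficient at most $\theta$, such that the following holds. Suppose a proper learner reads at most $|\mathcal H|^{1/40}$ examples and has space for at most*

$$c\,\theta\nu^2L/\epsilon^2$$

*examples. Then on some distribution in the family, it attains regret at most $\epsilon$ with probability at most $|\mathcal H|^{-1/40}$. This holds even if it is shown every label.*

The passive sample size is $n=\nu L/\epsilon^2$, so the bound reads $\Omega(\theta\nu n)$. When $\theta\nu$ is constant, storing the whole sample as AC does is optimal. Some limit on the stream is necessary, since $\tilde O(|\mathcal H|/\epsilon^2)$ examples allow the classifiers to be tested one at a time. Standard disagreement-based learning (Balcan et al., 2006; Hanneke, 2014) shows that the theorem is tight.

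**Proposition 1.** *Let $\mathcal H$ be any finite class. Suppose $\mathrm{err}(h^*)\le\nu\le1/2$, $\epsilon\le\nu$, and the disagreement coefficient is at most $\theta$, where $\theta\ge1$. Put $\ell=\log(|\mathcal H|/\epsilon)$. There is a proper learner that reads $O(\nu\ell/\epsilon^2)$ examples and stores only those it queries. With probability $0.9$, it attains regret at most $\epsilon$ and makes $O\big(\theta\ell(\nu^2/\epsilon^2+\log(1/\nu))\big)$ queries.*

The proof is in Appendix B. In the range of Theorem 1, the optimal space is therefore $\Theta(\theta\nu n)$ examples whenever $\nu^2/\epsilon^2\ge\log(1/\nu)$.

The lower bound also gives a label bound. Call a learner *$l$-forgetful* if it keeps $O(L)$ bits per query and $O(lL)$ other bits. This covers methods that keep only their queried examples, with times and weights. It also covers schemes like OAC with $l$ online oracles of $O(L)$ bits each.

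**Corollary 1 (Forgetful learners).** *In the setting of Theorem 1, suppose a proper $l$-forgetful learner attains regret $\epsilon$ with probability $1/2$ using at most $q$ labels. Then $q+l=\Omega(\theta\nu n)$.*

Thus a learner that beats the leading term of (1) must be improper, or must remember much more than what it queries. Properness is essential here, because the constant classifier $h_0\notin\mathcal H$ is perfect on our distributions.

**Corollary 2 (Tsybakov noise).** *Let $0<\omega\le1$ and take $\nu=8\epsilon^\omega$ in Theorem 1. The distributions then satisfy $\Pr(h\ne h^*)\le24\,\mathrm{reg}(h)^\omega$ for all $h\in\mathcal H$, and the space bound is $\Omega(\theta L\,\epsilon^{-2(1-\omega)})$ examples.*

At $\epsilon=n^{-1/(2-\omega)}$, this grows as $n^{2(1-\omega)/(2-\omega)}$. That is the rate of AC's label bound under this noise condition.

### 4.2 Label complexity under limited memory

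A learner can sometimes skip most of the disagreement region by studying the marginal distribution (Zhang and Chaudhuri, 2014; Huang et al., 2015). Our second theorem shows that such savings can depend on memory in an all-or-nothing way. It does not assume properness.

**Theorem 2.** *Let $\theta\ge160$ and $0<\epsilon\le1/\theta$, and let $L\ge C\log(1/\epsilon)$ be an integer. There are a class $\mathcal H$ of size $2^L+1$ and a family of marginals with the following properties. Consider all realizable problems formed by a marginal in the family and a target in $\mathcal H$. Each has disagreement coefficient at most $\theta$.*

1. *With space for $O(\theta L)$ examples, **one** label suffices to reach error $\epsilon$ with probability $0.9$.*
2. *With space for $O(L/\log\theta)$ examples, $O(\theta L/\log\theta)$ labels suffice. Both learners read $O(L/\epsilon)$ examples.*
3. *Suppose a learner reads at most $2^{L/40}$ examples, has space for at most $c\theta L$ examples, and makes at most $c\theta L/\log\theta$ queries. Then on some problem, its error exceeds $\epsilon$ with probability at least $4/5$. This holds even if it may query arbitrary points of $\mathcal X$.*

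For example, take $\theta=1/\epsilon$ and $L\approx\log^2(1/\epsilon)$. Polylogarithmic memory is enough to learn with $\tilde O(1/\epsilon)$ labels. More memory saves only a constant factor, even on a superpolynomial stream, until there is room for $\Omega(L/\epsilon)$ examples. After a further constant factor in memory, one label is enough.

## 5 Solving (OP) from samples

In each epoch, AC has a region $D$ and a current classifier $\hat h$. Let $I_h(x)=\mathbf 1(h(x)\ne\hat h(x),\,x\in D)$. The query probability $P:\mathcal X\to[0,1]$ is chosen by solving

$$\min_P\ \mathbb E\frac1{1-P(X)}\quad\text{s.t.}\quad \mathbb E\frac{I_h(X)}{P(X)}\le2\alpha^2\,\mathbb E I_h(X)+r(h)\ \ \forall h\in\mathcal H,\qquad P\ge P_{\min}\text{ on }D.\tag{OP}$$

Here $\alpha\ge1$ and $P_{\min}\le1/2$. The known quantity $r(h)\ge0$ is an affine function of a weighted empirical error. Only the marginal is unknown. Let $f^*$ be the optimal value.

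We allow slack $O(\kappa)$ in the variance constraints and $O(p)$ in the objective, where $p\ge P_{\min}$. Huang et al. achieve $p=P_{\min}$ when the marginal is known. From samples they achieve $p=P_{\min}+\kappa$, using $O\big(((\kappa P_{\min})^{-4}+\alpha^4\kappa^{-2})\log(|\mathcal H|/\delta)\big)$ examples.

### 5.1 Lower bound

**Theorem 3.** *Fix $\alpha,K\ge1$. There are $c,C>0$, depending only on $\alpha$ and $K$, such that the following holds. Let $0<\kappa,p\le c$ and $P_{\min}\le p$, and let $L\ge C\log(1/(\kappa p))$ be an integer. There is an instance of (OP) with $|\mathcal H|=2^L+1$ and $r\equiv\kappa$, together with a family of marginals, that has this property. Suppose that for every marginal in the family, an algorithm returns a $P$ such that*

- *with probability $3/4$, no variance constraint is violated by more than $K\kappa$, and*
- *the objective is at most $f^*+Kp$, either in expectation or with probability $3/4$.*

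*Then the algorithm needs at least $cL/(\kappa p)$ examples. If it reads a stream of length at most $2^{L/40}$, it also needs space for that many examples.*

The theorem treats (OP) as a stand-alone problem, so it counts every example available to the solver. Its last sentence rules out solving (OP) online with a fixed number of small oracles, as OAC attempts to do.

### 5.2 A matching solver

We use the coordinate ascent method of Huang et al. as a subroutine. For a finite multiset $S$, let $(\mathrm{OP}_S)$ be (OP) with expectations taken over $S$, with $p$ in place of $P_{\min}$, and with $r+\kappa$ in place of $r$.

**Fact (Huang et al., 2015, Theorem 3, applied to $(\mathrm{OP}_S)$).** *With $O(p^{-3}\kappa^{-2})$ calls to a weighted empirical risk minimization (ERM) oracle, one can compute a function $P_S$ that vanishes off $D$ and lies in $[p,1)$ on $D$. It violates each variance constraint of $(\mathrm{OP}_S)$ by at most $\kappa$. Its objective exceeds the optimum of $(\mathrm{OP}_S)$ by at most $4p\Pr_S(D)$.*

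Break ties so that $P_S$ depends only on the multiset $S$, and put $\varphi_S=P_S/(1-P_S)$. We never need $P_S$ to generalize, because we evaluate it only at points of $S$.

> **Algorithm 1 (Leave-one-out solver).**
>
> 1. Put $a=2\alpha^2-1$, $\lambda=\frac12\min(p,1/a)$ and $k=\lceil\ln(2|\mathcal H|/\delta)/(\lambda\kappa)\rceil$.
> 2. Draw $X_1,\dots,X_{2k}$, and let $S_t$ be the multiset of the first $t$ draws.
> 3. For $x\notin D$, return $\hat P(x)=0$. For $x\in D$, return $\hat P(x)=\hat\varphi(x)/(1+\hat\varphi(x))$, where
>
> $$\hat\varphi(x)=2p+\frac1k\sum_{t=k+1}^{2k}\varphi_{S_{t-1}+x}(x).$$

**Theorem 4.** *Let $P_{\min}\le p\le1/2$ and $\kappa,\delta\in(0,1)$. Algorithm 1 draws*

$$O\Big(\big(1/p+\alpha^2\big)\,\frac{\log(2|\mathcal H|/\delta)}{\kappa}\Big)$$

*examples, and $\hat P\ge P_{\min}$ on $D$. With probability $1-\delta$, all variance constraints hold with slack $4\kappa$. The expected objective is at most $f^*+8p\Pr(D)+\delta$.*

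The proof is in Appendix C. For fixed $\alpha$ and $\delta=p$, Theorems 3 and 4 match up to constants. The saving in samples has a computational price. Evaluating $\hat P$ at a point takes $k$ runs of coordinate ascent, which is polynomially many oracle calls but more than AC uses.

**Corollary 3 (Linear unlabeled complexity).** *Run AC for $n$ examples with doubling epochs, using Algorithm 1 with $p=P_{\min}$ to solve (OP). Its generalization and label bounds continue to hold, with failure probability larger by $\delta$, and it draws $O(n)$ extra unlabeled examples in total. The epoch starting at time $\tau$ draws $O(\tau\log^2n)$ of them, and $O(\tau)$ once $\tau\ge\sqrt n$. If the empirical error is bounded away from zero, it draws only $\tilde O(\sqrt{\tau\log(|\mathcal H|/\delta)})$.*

## 6 Analysis of bounded-memory learners

The plan is to show that, for a random code, $NL/3$ bits of arbitrary state reveal no more about $w$ than $N$ stored examples. The three lower bounds then follow by choosing $\sigma$ and $g$.

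### 6.1 Framework for the lower bounds

Call $F\subseteq Z$ *regular* if its points have distinct positions. Define its truncated likelihood ratio by

$$G_w(F)=\min\Big\{R^4,\ \prod_{z\in F}\rho_w(z)\Big\},\qquad G_w(\emptyset)=1.$$

Write $\mathbb E_w$ for the average over $w\in\mathcal W$. The next lemma, proved in Appendix A, lists all that we need from the code.

**Lemma 2 (Deviation bounds).** *Under the conditions of Lemma 1, there is a set $\mathcal W$ of $2^L$ words with pairwise agreement at most $2/\sigma$ such that the following hold. Here $F,F'$ are any regular sets with no common position, $J\subseteq Z$ is arbitrary, and all three have size at most $N$.*

$$\mathbb E_w\big|G_w(F\cup F')-G_w(F)G_w(F')\big|\le4R^{-3}\quad\text{if }|F|+|F'|\le N,\tag{3}$$

$$\mathbb E_w\big[(G_w(F)-1)(G_w(F')-1)\big]\le2R^{-6},\tag{4}$$

$$\mathbb E_w\big[G_w(F)^2\big]\le2R,\tag{5}$$

$$\mathbb E_w\big[G_w(F)\mathbf 1(J\subseteq A_w)\big]\le((1+g)/\sigma)^{|J|}+R^{-6}\quad\text{if }g\ge0.\tag{6}$$

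Fix this code. The following lemma is the main step.

**Lemma 3 (From bits to examples).** *Take a deterministic streaming algorithm with $s\le NL/3$ bits. For each $t\le R$, we can attach to its state $v_t$ a regular set $F_t$ of fewer than $N$ points from the stream, by a rule that does not depend on $w$, so that the following holds. If $Q_t^w$ and $Q_t$ are the laws of $(v_t,F_t)$ on streams from $\mu_w$ and $U$ respectively, then*

$$\mathbb E_w\sum_{v,F}\big|Q^w_t(v,F)-Q_t(v,F)\,G_w(F)\big|\le4tR^{-5/2}.$$

**Proof.** Start with $F_0=\emptyset$, where the left side is zero. We pass from $t-1$ to $t$ by an insertion step and a deletion step. Throughout, $Q$ denotes the current law of $(v,F)$ under $U$, and we call $Q(v,F)G_w(F)$ the *ideal measure*.

For each $w$, each step acts on the law of $(v,F)$ by a Markov kernel, and such kernels do not increase $\ell_1$ distance. So it suffices to apply the step to the old ideal measure and bound the distance to the new ideal measure, averaged over $w$. Call this the *cost* of the step.

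*Insertion.* On reading $z$, update $v$ as the algorithm does. Let $F^+=F\cup\{z\}$ if the position of $z$ does not occur in $F$, and let $F^+=F$ otherwise. The two measures to compare are the images, under the same map, of

$$Q(v,F)U(z)\,G_w(F)\rho_w(z)\qquad\text{and}\qquad Q(v,F)U(z)\,G_w(F^+).$$

If the position is new, then (3) applies because $\rho_w(z)=G_w(\{z\})$. It gives $\mathbb E_w|G_w(F)\rho_w(z)-G_w(F^+)|\le4R^{-3}$. Otherwise this difference is at most $R^5$, and that case has $U$-probability at most $N/m\le R^{-39}$. The cost is at most $5R^{-3}$.

*Deletion.* Pairs with $|F|<N$ are left alone. For each $v$, we partition the pairs $(v,F)$ with $|F|=N$ into classes. Let $\mathcal R$ be the set of these pairs not yet assigned. While $Q(\mathcal R)\ge2^{-s}R^{-7}$, choose a largest set $B\subseteq Z$ for which

$$\mathcal C=\{(v,F)\in\mathcal R:B\subseteq F\}\quad\text{satisfies}\quad Q(\mathcal C)\ge R^{-16|B|}\,Q(\mathcal R).$$

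The empty set qualifies, so $B$ exists. Map every pair in $\mathcal C$ to $(v,B)$, and remove $\mathcal C$ from $\mathcal R$. When the loop ends, map the remaining pairs to $(v,\emptyset)$.

We first check that $|B|<N$. Every point of $F$ came from the stream, so $Q(\mathcal C)\le(t/|Z|)^{|B|}\le R^{-39|B|}$. Comparing with the lower bound on $Q(\mathcal C)$ gives

$$R^{23|B|}\le2^sR^7\le R^{40N/3+7}<R^{23N}.$$

Now we bound the cost. The remaining pairs have total $Q$-mass at most $R^{-7}$ over all $v$, so they contribute at most $R^{-3}$. For a class $\mathcal C$, draw $F$ from $Q$ conditioned on $\mathcal C$, and let $T=F\setminus B$. The class contributes at most $Q(\mathcal C)$ times

$$\begin{aligned}
\mathbb E_w\big|\mathbb E_TG_w(B\cup T)-G_w(B)\big|
&\le4R^{-3}+\mathbb E_w\big[G_w(B)\,|\mathbb E_TG_w(T)-1|\big]\\
&\le4R^{-3}+\sqrt{2R}\,\sqrt{\mathbb E_{T,T'}\mathbb E_w\big[(G_w(T)-1)(G_w(T')-1)\big]},
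\end{aligned}$$

where $T'$ is an independent copy of $T$. The first line uses (3). The second uses Cauchy–Schwarz and (5).

Since $B$ was largest, each $z\notin B$ lies in $T'$ with probability less than $R^{-16}$. At most $N\sigma$ points share a position with a given $T$. Hence $T$ and $T'$ share a position with probability at most $N\sigma R^{-16}\le R^{-14}$. In that case the product under the root is at most $R^8$, and otherwise (4) applies. The quantity under the root is therefore at most $3R^{-6}$.

The deletion step thus costs at most $5R^{-3}+3R^{-5/2}$. For large $R$, the two steps together cost at most $4R^{-5/2}$. ∎

**Proof of Lemma 1.** Condition on the random string, so that the output is a function of the final state $v$. By Lemma 3, the probability of any event concerning $(w,v)$ exceeds its ideal measure, averaged over $w$, by at most $4R^{-3/2}\le1/(2R)$. Part (b) now follows from (6).

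For part (a), fix $\Gamma$ with $U(\Gamma)\le1/16$. Suppose $j\ge1$ codewords satisfy $|\Gamma\cap A_w|\ge m/2$, and let $f$ be the average of $\sigma\mathbf 1_{A_w}$ over them. Then $\mathbb E_U[f\mathbf 1_\Gamma]\ge1/2$, and the agreement bound gives $\mathbb E_Uf^2\le\sigma/j+2$. By Cauchy–Schwarz, $1/4\le(\sigma/j+2)/16$, so $j\le\sigma/2\le R$. The event in (a) therefore has average ideal measure at most $R^4\cdot R/2^L\le1/(2R)$. ∎

### 6.2 Proofs of main results

In each proof we choose $\sigma$ and $g$, set $N=\lfloor\sigma\ln R/g^2\rfloor$, and take $\mathcal W$ from Lemma 1. The assumed lower bound on $L$ ensures that $\sigma,N\le R$.

The domain is $Z$, possibly with one extra point $\bot$ on which every classifier is $-1$. An example takes at most $2L$ bits, so space for $N/6$ examples is within the limit of Lemma 1. A stream from a mixture of $\mu_w$ and $\bot$ can be simulated from a stream from $\mu_w$ by using the random string.

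#### 6.2.1 Proof of Theorem 1 and its corollaries

Let $\sigma=\lfloor\theta/2\rfloor$ and $g=-4\epsilon/\nu\in[-1/2,0)$, so that $N=\Theta(\theta\nu^2L/\epsilon^2)$. Let $\mathcal H=\{h_w:w\in\mathcal W\}$. In the distribution indexed by $w$, the point $X$ is drawn from $\mu_w$ with probability $\sigma\nu$ and equals $\bot$ otherwise. Every label is $-1$. By (2),

$$\mathrm{err}(h_{w'})=\nu-4\epsilon\,\big(\mathrm{agr}(w,w')-1/\sigma\big).$$

So $h^*=h_w$, its error lies in $[\nu/2,\nu]$, and every other classifier has regret at least $2\epsilon$.

For $w'\ne w$, the set $A_{w'}\setminus A_w$ has at least $m/2$ points, each of mass at least $\nu/m$. Every other classifier is thus at distance at least $\nu/2$ from $h^*$. All disagreement lies in $Z$, which has mass $\sigma\nu$. Hence the disagreement coefficient is at most $2\sigma\le\theta$.

A proper learner with regret at most $\epsilon$ must output $h_w$. Its labels are constant and can be simulated. Apply Lemma 1(a) with $\Gamma$ equal to the positive set of the output, for which $U(\Gamma)=1/\sigma\le1/16$. The success probability, averaged over $w$, is at most $1/R$. This proves the theorem.

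Corollary 1 follows because the learner uses $O((q+l)L)$ bits. For Corollary 2, every $h\ne h^*$ satisfies $\Pr(h\ne h^*)\le\mathrm{err}(h)+\mathrm{err}(h^*)\le3\nu=24\epsilon^\omega\le24\,\mathrm{reg}(h)^\omega$. ∎

#### 6.2.2 Proof of Theorem 2

Let $\sigma=\lfloor\theta/2\rfloor\ge80$ and $g=9$, so that $N=\Theta(\theta L)$. Let $\mathcal H=\{h_0\}\cup\{h_w:w\in\mathcal W\}$. The marginal indexed by $w$ draws from $\mu_w$ with probability $\sigma\epsilon/2$ and gives $\bot$ otherwise. Under it,

$$\Pr(A_w)\ge4\epsilon,\qquad \Pr(A_{w'})\le\epsilon\ \ (w'\ne w),\qquad \Pr(\{z\})\ge\frac{\epsilon}{4m}\ \ (z\in Z).\tag{7}$$

Any two classifiers differ on at least $m$ points, so they are at distance at least $\epsilon/4$. The disagreement coefficient is at most $2\sigma\le\theta$ for every target. Parts 1 and 2 are proved in Appendix B.

For part 3, draw $w$ uniformly, and use marginal $w$ with target $h_w$. Put

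$$k=\Big\lfloor\frac{\ln R}{2\ln(e\sigma)}\Big\rfloor,\qquad q=\Big\lfloor\min\Big(\frac{k\sigma}{300},\frac N{12}\Big)\Big\rfloor=\Omega\Big(\frac{\theta L}{\log\theta}\Big).$$

Then $1\le k\le N$. Consider a learner that makes at most $q$ queries and has space for $N/12$ examples.

We remove the labels by guessing them. For each $\pi\subseteq[q]$ with $|\pi|\le k$, let $\mathcal A_\pi$ run the learner on the unlabeled stream and record the points it queries. It answers the $j$-th distinct query in $Z$ with $+1$ exactly when $j\in\pi$. It answers repeated queries consistently, and it answers $\bot$ with $-1$. Each $\mathcal A_\pi$ needs space for at most $N/6$ examples, so Lemma 1 applies to it. The number of sets $\pi$ is at most $\sum_{j\le k}\binom{k\sigma}{j}\le(e\sigma)^k\le\sqrt R$.

Run the true learner and all the $\mathcal A_\pi$ on the same stream and random string. If the true run succeeds, one of two cases occurs.

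*It finds at least $k$ distinct positive points.* Let $\pi$ index the first $k$ of them. Then $\mathcal A_\pi$ agrees with the true run up to the last of these queries, so its queries indexed by $\pi$ are $k$ points of $A_w$. For each fixed $\pi$, this has probability at most $(10/\sigma)^k+1/R$ by Lemma 1(b). (If $\mathcal A_\pi$ makes too few queries, let it output any $k$ points.)

*It finds fewer than $k$, and its output has error at most $\epsilon$.* Then some $\mathcal A_\pi$ with $|\pi|<k$ produces the same output. Let $\Gamma$ be the positive set of this output in $Z$. The points of $A_w$ have equal mass. So by (7), $\Gamma$ contains at least three quarters of $A_w$ and at most $4m$ other points, which gives $U(\Gamma)\le5/\sigma\le1/16$. For each fixed $\pi$, this has probability at most $1/R$ by Lemma 1(a), where any $\Gamma$ of larger measure is replaced by $\emptyset$.

Summing over $\pi$, the learner succeeds with probability at most

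$$\binom qk\Big(\frac{10}\sigma\Big)^k+\frac{\sqrt R}{R}\le\Big(\frac e{30}\Big)^k+R^{-1/2}\le\frac15.\qquad∎$$

#### 6.2.3 Proof of Theorem 3

Let $\sigma=\lceil2/(\kappa p)\rceil$ and $g=2^{14}K^2$. Choose $c$ small enough that $\sigma\ge g^2$, $(1+g)\kappa\le2$ and $p\le1/(4096K\alpha^2)$. Then $N=\Theta(L/(\kappa p))$.

Take $\mathcal X=D=Z$, $\mathcal H=\{h_0\}\cup\{h_w:w\in\mathcal W\}$, $\hat h=h_0$, and the marginals $\mu_w$. By (2),

$$g\kappa p/3\le\mu_w(A_w)\le p,\qquad \mu_w(A_{w'})\le\kappa p\quad(w'\ne w).\tag{8}$$

The function equal to $1/2$ on $A_w$ and $p$ elsewhere is therefore feasible, and $f^*\le1+3p$.

Let $P$ be the algorithm's output. We have $0\le P\le1/(1-P)-1$. So either form of the objective guarantee gives $\mathbb E_{\mu_w}P\le4(K+3)p\le16Kp$ with probability $3/4$. With probability $1/2$, this holds together with the relaxed constraints. Assume that it does.

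Since $\rho_w\ge1/2$, we have $\mathbb E_UP\le32Kp$. The set $\Gamma=\{z:P(z)\ge512Kp\}$ thus has $U(\Gamma)\le1/16$. If $\Gamma$ contained less than half of $A_w$, the constraint for $h_w$ would give

$$\frac{\mu_w(A_w)}{1024Kp}\le2\alpha^2\mu_w(A_w)+2K\kappa\le\frac{\mu_w(A_w)}{2048Kp}+2K\kappa.$$

This implies $\mu_w(A_w)\le4096K^2\kappa p$, contradicting (8).

So $\Gamma$ is small and contains half of $A_w$ with probability at least $1/2$. By Lemma 1(a), the algorithm needs space for more than $N/6$ examples. An algorithm that draws at most $N/6$ examples could store them all, so the sample bound follows too. ∎

## 7 Conclusion

The two unlabeled costs of Active Cover behave differently. The sample for (OP) can be reduced to linear size or less, and Theorem 3 marks the limit. Storage cannot be reduced below the leading term of AC's own label bound by any proper learner. Even for improper learners, label savings that come from the marginal can require memory for a whole passive sample.

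Three questions remain. Our classes are random, and it would be useful to have the same bounds for halfspaces. Our learners make one pass, whereas a pool on disk allows several. Finally, Algorithm 1 defines its query probabilities implicitly, and we have not shown that an explicit small cover attains the same guarantee from as few samples.

## A Deviation bounds

**Proof of Lemma 2.** First let $w$ be uniform in $[\sigma]^m$. Each $\rho_w(z)$ has mean $1$ and variance at most $g^2/\sigma$, and these variables are independent across positions. For regular $F$ with $|F|\le N$, the product $\Lambda(F)=\prod_{z\in F}\rho_w(z)$ therefore has mean $1$ and second moment at most $(1+g^2/\sigma)^N\le R$. It follows that

$$0\le\mathbb E[\Lambda(F)-G_w(F)]\le\mathbb E[\Lambda(F)^2]/R^4\le R^{-3}.$$

We now bound the four expectations for this uniform word.

- For (3), both $G_w(F\cup F')$ and $G_w(F)G_w(F')$ are at most $\Lambda(F\cup F')$. Their means are at least $1-R^{-3}$ and $1-2R^{-3}$ respectively. So their expected absolute difference is at most $3R^{-3}$.
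- For (4), independence gives a mean of at most $R^{-6}$.
- For (5), the mean is at most $R$.
- For (6), the mean is zero unless $J$ is regular. If it is, bound $G_w$ by $\Lambda$ and factor over positions. Each position of $J$ contributes at most $(1+g)/\sigma$, and every other position contributes $1$.

Let $\mathcal W$ consist of $2^L=R^{40}$ independent uniform words. Every function above has absolute value at most $R^8$. By Hoeffding's inequality, its average over $\mathcal W$ exceeds its mean by more than $R^{-6}$ with probability at most $\exp(-R^{12}/2)$. There are at most $4(|Z|+1)^{2N}\le\exp(R^2)$ such functions.

By a Chernoff bound, two words have agreement above $2/\sigma$ with probability at most $\exp(-m/(3\sigma))\le\exp(-R^{39}/3)$. There are at most $R^{80}$ pairs. A union bound completes the proof. ∎

## B Upper bounds on space

**Proof of Proposition 1.** Let $V_0=\mathcal H$ and $r_j=2^{-j}$, and let $j^*$ be the largest index with $r_{j^*}\ge\nu$. In phase $j=1,\dots,j^*$, read $n_j=\lceil C\ell/r_j\rceil$ examples, and query and store those in $\mathrm{DIS}(V_{j-1})$. Let $V_j$ consist of the members of $V_{j-1}$ that make at most $2r_jn_j$ mistakes on them. The stored examples determine all the sets $V_j$.

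We claim that $h^*\in V_j$ and that $V_j$ lies within distance $5r_j$ of $h^*$. This is clear for $j=0$. In phase $j$, Chernoff bounds show that $h^*$ survives, and that every survivor has error mass at most $4r_j$ inside $\mathrm{DIS}(V_{j-1})$. Survivors agree with $h^*$ outside that region, so their distance from it is at most $4r_j+\nu\le5r_j$. The region has mass at most $10\theta r_j$, so the phase stores $O(\theta\ell)$ examples.

Finally, read $\lceil C\nu\ell/\epsilon^2\rceil$ examples, and query and store those in $\mathrm{DIS}(V_{j^*})$. This region has mass at most $10\theta\nu$. Return the member of $V_{j^*}$ with the fewest mistakes on these examples. For each $h\in V_{j^*}$, the loss difference with $h^*$ vanishes off the region and has variance at most $10\nu$. Bernstein's inequality gives regret at most $\epsilon$.

Each phase fails with probability at most $|\mathcal H|e^{-\Omega(C\ell)}$, and there are at most $\log(1/\nu)+1$ phases. ∎

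**Proof of Theorem 2, part 1.** Read $CL/\epsilon$ examples and store those in $Z$, up to a cap of $O(\theta L)$. By (7), Chernoff bounds and a union bound, with probability $0.99$ the cap is not reached and $A_w$ contains more stored points than any other graph. This identifies $w$.

Wait for the next example in $A_w$, which arrives within $C/\epsilon$ steps with probability $0.99$, and query it. Return $h_w$ if the label is positive and $h_0$ otherwise. If the target is $h_w$ or $h_0$, the output is exact. If the target is another $h_{w'}$, the label is positive with probability at most $2/\sigma\le1/40$. Otherwise the output is $h_0$, which has error at most $\epsilon$ by (7). ∎

**Proof of Theorem 2, part 2.** Let $k'=\lceil8L/\log\sigma\rceil$. Query the first $C\sigma k'$ examples in $Z$. With probability $0.99$, they arrive within $O(L/\epsilon)$ steps. Store only a counter and the first $k'$ positive examples. Return a classifier that is positive on all of them, or $h_0$ if fewer than $k'$ were found.

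The target $h_0$ is learned exactly. For any other target, each query is positive with probability at least $1/(2\sigma)$ by (7), so $k'$ positives are found with probability $0.99$. Point masses in $Z$ differ by a factor of at most $12$. A positive example therefore lies in the graph of a given wrong word with probability at most $24/\sigma\le\sigma^{-1/4}$. Some wrong word survives with probability at most $2^L\sigma^{-k'/4}\le2^{-L}$. ∎

## C Analysis of the solver

**Proof of Theorem 4.** Put $\psi(\varphi)=1/\varphi-a$. In terms of the odds $\varphi=P/(1-P)$, the objective is $1+\mathbb E\varphi$, and the constraint for $h$ is $\mathbb E[I_h\psi(\varphi)]\le r(h)$. Products with $I_h$ are taken to be zero off $D$. The floor holds because $\hat\varphi\ge2p$ on $D$ and $p\le1/2$.

*Two inequalities.* For $\varphi\ge p$, we have $|\lambda\psi(\varphi)|\le1/2$ and

$$\psi(\varphi+p)+\lambda\psi(\varphi+p)^2\le(1-\lambda a)\,\psi(\varphi),\tag{9}$$

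$$\psi(\varphi)-\lambda\psi(\varphi)^2\ge(1+\lambda a)\,\psi(\varphi+p).\tag{10}$$

To check them, put $y=1/\varphi$ and $y'=1/(\varphi+p)$. Then $y-y'=pyy'$ and $y/2\le y'\le y$. The gaps in (9) and (10) are respectively

$$(1-\lambda a)(y-y')+\lambda ay'-\lambda y'^2\qquad\text{and}\qquad(1+\lambda a)(y-y')+\lambda ay-\lambda y^2.$$

Both are nonnegative because $\lambda\le p/2$ and $\lambda a\le1/2$. In words, adding $p$ to the odds pays for the variance term in a concentration bound. We also use $e^x\le1+x+x^2$ for $|x|\le1$, and $e^{-\lambda\kappa k}\le\delta/(2|\mathcal H|)$.

*Constraints.* Fix $h$. For $k<t\le2k$, let

$$W_t=I_h(X_t)\,\psi\big(\varphi_{S_t}(X_t)+p\big),\qquad M_t=\mathbb E_X\big[I_h(X)\,\psi\big(\varphi_{S_{t-1}+X}(X)+2p\big)\big].$$

Let $\mathcal G_t$ be generated by the multiset $S_t$ and by $X_{t+1},\dots,X_{2k}$. Given $\mathcal G_t$, the point $X_t$ is uniform in $S_t$, and all later $W$'s are determined. By (9) and the Fact,

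$$\mathbb E[e^{\lambda W_t}\mid\mathcal G_t]\le1+\lambda(1-\lambda a)\,\mathbb E_{S_t}[I_h\psi(\varphi_{S_t})]\le e^{\lambda(r(h)+2\kappa)}.$$

Condition successively on $\mathcal G_{k+1},\mathcal G_{k+2},\dots$ and apply Markov's inequality. Except with probability $\delta/(2|\mathcal H|)$, this gives

$$\sum_tW_t\le k\,(r(h)+3\kappa).$$

In the forward direction, $M_t$ is determined by $X_1,\dots,X_{t-1}$, and (10) gives

$$\mathbb E[e^{-\lambda W_t}\mid X_1,\dots,X_{t-1}]\le e^{-\lambda(1+\lambda a)M_t}.$$

So, except with probability $\delta/(2|\mathcal H|)$,

$$(1+\lambda a)\sum_tM_t\le\sum_tW_t+k\kappa.$$

Combine the two bounds and use $r(h)\ge0$ and the convexity of $\psi$. We obtain

$$\mathbb E_X[I_h\psi(\hat\varphi)]\le\frac1k\sum_tM_t\le r(h)+4\kappa.$$

A union bound over $h$ proves the claim about the constraints.

*Objective.* Let $\varphi^*$ be the odds of any feasible point of (OP) with finite objective. Let $\varphi^\circ$ equal $\varphi^*+2p$ on $D$ and zero elsewhere. The odds $\varphi^*+p$ are at least $p$ and satisfy the population constraints. Hence (9) gives $\mathbb E\,e^{\lambda I_h\psi(\varphi^\circ)}\le e^{\lambda r(h)}$.

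By Markov's inequality and a union bound over $h$, for each $t>k$ the odds $\varphi^\circ$ are feasible for $(\mathrm{OP}_{S_t})$ except with probability $\delta$. The odds $\mathbf 1_D$ are always feasible, and their mean is at most $1$. The Fact now yields

$$\mathbb E\big[\mathbb E_{S_t}\varphi_{S_t}\big]\le\mathbb E_X\varphi^*+6p\Pr(D)+\delta.$$

By exchangeability, the left side equals $\mathbb E\big[\mathbb E_X\varphi_{S_{t-1}+X}(X)\big]$. Average over $t$, add $1+2p\Pr(D)$, and take the infimum over $\varphi^*$. ∎

**Proof of Corollary 3.** Put $\ell_\tau=\ln(|\mathcal H|\tau/\delta)$. In the epoch starting at time $\tau$, AC's term $r(h)$ includes the constant $\xi\tau\Delta^2$. Here $\Delta$ is its confidence radius, and any $\xi\le1/(256\,\ell_n\ln n)$ is allowed. The definitions in Huang et al., and the proof of their Lemma 7, give

$$\Delta\ge32\alpha^2\ell_\tau\ln\tau/\tau,\qquad 1/P_{\min}\le\tau\Delta/(32\ell_\tau).$$

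Take $\xi$ to be one fifth of its largest allowed value, and let $\kappa=\xi\tau\Delta^2$. Run Algorithm 1 with failure probability $\delta/\tau^2$. The analysis above is valid for every $\kappa>0$, and $\kappa<1$ served only to absorb the rounding of $k$.

The slack $4\kappa$ amounts to replacing $\xi$ by $5\xi$, which is allowed. Theorems 1 and 2 of Huang et al. use the query function only through the constraints of (OP), so they still apply. The additional failure probabilities sum to less than $\delta$.

The number of examples drawn in the epoch is

$$O\Big(1+\frac{(1/P_{\min}+\alpha^2)\,\ell_\tau}{\kappa}\Big)=O\Big(1+\frac1{\xi\Delta}\Big)=O\Big(\tau\,\frac{\ell_n\ln n}{\ell_\tau\ln\tau}\Big).$$

This is always $O(\tau\log^2n)$, and it is $O(\tau)$ for $\tau\ge\sqrt n$. The sum over doubling epochs is $O(n)$. If the empirical error is bounded away from zero, then $\Delta=\Omega(\sqrt{\ell_\tau/\tau})$, and so $1/(\xi\Delta)=\tilde O(\sqrt{\tau\ell_n})$. ∎
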